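# On the degree of separation required for oracle estimation in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Over an $L_0$-ball, the worst-case minimax prediction risk exceeds the oracle risk by a logarithmic factor. Over an $L_0$-band, which keeps only the coefficient vectors with degree of separation at least $l$, this factor disappears once $l$ is large. We determine where that happens when nothing is assumed about the design. Suppose that at most $u$ of $p$ features are informative, $L=\log(p/u)\to\infty$ and $n\ge uL^2$. The worst-case minimax risk stays at its value over the ball until $nl/\sigma^2$ is about $4L$. It reaches the oracle risk at $4L+8\sqrt{L\log L}$, and we find its rate of decay in between. Both terms are twice those for the orthogonal design. The constrained $L_0$-method misses this threshold: its own is $8L$, even when the true model size is supplied. The optimal threshold is attained by screening models with averaged exponential weights and testing those that remain. The same method gives the sharp degree of separation for feature selection when $\log u=o(\log p)$.

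**Keywords** Degree of separation · $L_0$-band · Oracle estimator · Least favorable design · Exponential weights

## 1 Introduction

A sparse regression can be estimated far more accurately when its informative features are known. It is therefore of interest to know how well the true model must be separated from its competitors before this knowledge stops mattering. We answer this question for arbitrary designs.

Consider

$$Y=\mu+\epsilon,\qquad \mu=X\beta^0,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where $X$ is a fixed $n\times p$ matrix and $\sigma$ is known. Let $A_0$ be the support of $\beta^0$ and $p_0=|A_0|$. Write $P_A$ for the projection onto the span of the columns $X_A$, and $Q_A=I-P_A$. Shen et al. (2013) introduced the degree of separation and the $L_0$-band,

$$C_{\min}(\beta^0,X)=\min_{A\ne A_0,\,|A|\le p_0}\frac{\|Q_A\mu\|^2}{n|A_0\setminus A|},\qquad B_0(u,l)=\{\beta^0:p_0\le u,\ C_{\min}(\beta^0,X)\ge l\},\tag{2}$$

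with $C_{\min}(0,X)=\infty$. Throughout, $1\le u\le p$ is an integer and

$$\Delta=nl/\sigma^2,\qquad L=\log(p/u).$$

The best risk and the best selection error that can be guaranteed from (2) alone are

$$R(u,l)=\sup_X\inf_{\hat\beta}\sup_{\beta^0\in B_0(u,l)}\frac{E\|X(\hat\beta-\beta^0)\|^2}{\sigma^2},\qquad \mathcal E(u,l)=\sup_X\inf_{\hat A}\sup_{\beta^0\in B_0(u,l)}P(\hat A\ne A_0),$$

where randomized procedures are allowed. On this scale the oracle estimator, which is least squares on $A_0$, has risk $p_0\le u$.

The two extremes in $l$ are understood. At $l=0$ the risk is of order $uL$ (Donoho et al. 1992; Raskutti et al. 2011). For $\Delta\ge d_1\log p$ with $d_1>36$, Shen et al. (2013) showed that the constrained $L_0$-method with the true model size selects consistently and has the oracle risk. They also gave a necessary condition for selection with a constant at most $1/4$. Guo et al. (2020), Roy et al. (2023), Gao and Aragam (2025) and Zhang et al. (2026) developed selection theory for dependent features, with conditions that hold up to constant factors.

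Sharp transitions are known for special designs. In the orthogonal case, Butucea et al. (2018) found the selection threshold, and Ndaoud (2018) showed that the oracle risk is reached at $\Delta\approx2L+4\sqrt{L\log L}$. Ndaoud (2020) extended the leading term to designs whose restricted isometry constant tends to zero. Reeves et al. (2019) found an all-or-nothing transition for Gaussian designs with binary coefficients. To our knowledge, the transition over the band (2) has not been studied.

Our main result, Theorem 4, is that

$$R(u,l)=\begin{cases}(2+o(1))\,uL,& (4L-\Delta)/\sqrt L\to\infty,\\[2pt] u\{1+Le^{-(1+o(1))v}\},&\Delta=4L+8\sqrt{Lv},\quad v\to\infty,\ v=o(L).\end{cases}\tag{3}$$

This holds for every sequence $u=o(p)$, provided $n\ge uL^2$. The condition on $n$ is used only for lower bounds. By (3), the oracle risk is reached at

$$\Delta=4L+(8+o(1))\sqrt{L\log L}.\tag{4}$$

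Thus dependence among features can double the required separation, but can do no worse.

Two further results complete the picture. Theorem 5 shows that selection with error probability $\alpha$ has threshold $\Delta\approx4\log p+8\sqrt{\log p\,\log(u/\alpha)}$ when $\log(u/\alpha)=o(\log p)$. Theorem 6 shows that the constrained $L_0$-method has its transition at $8L$. Between $4L$ and $8L$, its worst-case risk exceeds the minimax risk by a factor $(8+o(1))L$.

The constant 4 arises as follows. Given all but $i$ of the informative features, a progressive mixture estimates the remaining signal with squared error about $2i\log(p/i)$. Band members that complete the given features in disjoint ways are at squared distance at least $i\Delta$. Only a few such points fit into a ball of squared radius below $i\Delta/2$. Applying this observation to every subset of every candidate model leaves a short list, which a small part of the data can resolve.

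Section 2 gives the lower bounds, and Sect. 3 constructs the screening method. Section 4 derives the thresholds for estimation and selection. Section 5 treats the constrained $L_0$-method. Proofs are collected in the appendix.

## 2 Necessary conditions

The least favorable designs consist of orthogonal blocks of highly correlated features, with one informative feature in each block. Let $\Phi$ be the standard normal distribution function and $c_M=\Phi^{-1}(1-1/M)$.

**Theorem 1** (Lower bounds) *Let $1\le k\le u$, $M=\lfloor p/k\rfloor\ge2$, $q=\lfloor n/k\rfloor-1\ge1$ and $\zeta=2\sqrt{\log(M+1)/q}<1$. If $b>0$ and $2(1-\zeta)b^2>\Delta$, then*

$$R(u,l)\ge k\{1+(1-\zeta)b^2\Phi(c_M-b)\},\qquad \mathcal E(u,l)\ge1-\Phi(b-c_M)^k.\tag{5}$$

The risk bound adds the cost of estimating the coefficients to the cost of confusing features within a block. Each block is about as hard as choosing among $M$ orthogonal signals of length $b$. However, its separation $nC_{\min}/\sigma^2$ is close to $2b^2$, whereas the orthogonal design would give $b^2$.

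## 3 Screening method

From now on we rescale so that $\sigma=1$. For subsets of features, define the metric $d(A,B)=\max(|A\setminus B|,|B\setminus A|)$.

### 3.1 Averaged exponential weights

Generate a standard Brownian bridge $U_s$ in $\mathbb R^n$ independently of $Y$, and set $Z_s=sY+U_s$ for $0\le s\le1$. Then $Z_s=s\mu+W_s$, where $W$ is a standard Brownian motion.

Let $\mathcal M(S,k)$ be the family of sets $B\supseteq S$ of size $k$ for which $X_B$ has full column rank. When this family is nonempty, define, for $0<t\le1$ and $0<\delta\le1/2$,

$$\hat\mu_{S,k}=\frac1{(1-\delta)t}\int_{\delta t}^t\sum_{B\in\mathcal M(S,k)}\pi_B(s)\frac{P_BZ_s}{s}\,ds,\qquad \pi_B(s)\propto\exp\Big(-\frac{\|Q_BZ_s\|^2}{2s}\Big),\tag{6}$$

where the weights sum to one.

**Lemma 1** *Suppose that $Q_A\mu=0$ for some $A\in\mathcal M(S,k)$. Let $H\ge\log|\mathcal M(S,k)|+(k-|S|)\log(1/\delta)$. For $y>0$, with probability at least $1-e^{-y}$,*

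$$(1-\delta)^2\,t\,\|Q_S(\hat\mu_{S,k}-\mu)\|^2<2\big(\sqrt{H+y}+\sqrt y\big)^2.$$

The estimator (6) is a progressive mixture (Yang and Barron 1999; Catoni 2004) of exponentially weighted least squares fits (Leung and Barron 2006). The leading term $2H$ reflects the familiar identity between Kullback–Leibler risk and integrated quadratic risk (Brown et al. 2008), and we claim no novelty for it. The deviation term will give the second term of (4).

### 3.2 Screening and testing

Choose an integer tolerance $0\le m\le u$, together with $0<\delta\le1/2$ and $x\ge1$. Put $\bar m=\max(m,1)$ and

$$h=\log\frac{ep}{\bar m\delta},\qquad w=\log\frac{eu}{\bar m}+x,$$

$$\kappa_1=\frac{4(\sqrt{h+w}+\sqrt w)^2}{(1-\delta)^3},\qquad \kappa_2=80\Big(w+\log\frac2\delta\Big),\qquad \kappa=\kappa_1+\kappa_2.\tag{7}$$

Use $t=\kappa_1/\kappa$ in (6), and let $Y'=(Z_1-Z_t)/(1-t)$. Then $Y'\sim N(\mu,(\kappa/\kappa_2)I)$, independently of $(Z_s)_{s\le t}$.

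Let $\mathcal B_A$ be the set of vectors in $B_0(u,\kappa/n)$ with support $A$. If $\mathcal B_A$ is nonempty, then $X_A$ has full column rank, since otherwise a proper subset of $A$ would have the same span.

**Algorithm 1**

*Step 1.* (Screening) Retain $A$ if $\mathcal B_A\neq\emptyset$ and, for every proper subset $S$ of $A$,

$$\inf_{\beta\in\mathcal B_A}\|Q_S(X\beta-\hat\mu_{S,|A|})\|^2<\tfrac12(1-\delta)\,\kappa\max(|A\setminus S|,m).\tag{8}$$

*Step 2.* (Thinning) Go through the retained sets in a fixed order. Keep a set unless an already kept set of the same size lies within distance $m$ of it. Call the resulting list $\mathcal G$.

*Step 3.* (Testing) Let $\hat A$ be a smallest $A\in\mathcal G$ such that

$$\|(P_{A\cup B}-P_A)Y'\|\le\tfrac14\sqrt{\kappa\, d(A,B)}+2\sqrt{\kappa m}\quad\text{for all }B\in\mathcal G.\tag{9}$$

If there is none, set $\hat A=\emptyset$.

The key property of the list is deterministic.

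**Lemma 2** (Size of the list) *For every $S$ and every $k\ge|S|$, at most $\delta^{-(k-|S|)}$ members of $\mathcal G$ have size $k$ and contain $S$.*

The bound does not involve $p$, so Step 3 needs only a small share of the information in $Y$. The proof combines the packing argument of Rankin (1955) and Johnson (1962) with an induction of the type used by Erdős and Rado (1960).

**Theorem 2** (Error bound for Algorithm 1) *If $\Delta\ge\kappa$, then for every $X$ and every $\beta^0\in B_0(u,l)$, with probability at least $1-4e^{-\bar mx}$,*

$$|\hat A|\le p_0,\qquad \kappa\,d(\hat A,A_0)\le\|Q_{\hat A}\mu\|^2\le81\kappa m.$$

For $m=0$ this is exact selection. A positive $m$ permits a few errors and lowers the required separation. The algorithm does not use $p_0$. Like best subset selection, it enumerates subsets, and we make no claim of computational efficiency.

## 4 Minimal degree of separation

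The letter $C$, with or without a subscript, denotes absolute constants, except in $C_{\min}$.

### 4.1 Parameter estimation

Choosing $m$ by the method of Lepski (1991), and fitting the selected model by least squares, gives the following bound.

**Theorem 3** (Excess over the oracle risk) *Let $L\ge2$ and $1\le v\le L-1$. Suppose that $\Delta\ge4L+8\sqrt{Lv}+C(v+\sqrt L)$. For every $X$ there is an estimator $\hat\beta$ such that*

$$E\|X(\hat\beta-\beta^0)\|^2\le p_0+CuLe^{-v}\quad\text{for all }\beta^0\in B_0(u,l).$$

**Theorem 4** (Minimax risk over the band) *Assume that $L\to\infty$ and $n\ge uL^2$.*

(A) *If $(4L-\Delta)/\sqrt L\to\infty$, then $R(u,l)=(2+o(1))uL$.*

(B) *If $\Delta=4L+8\sqrt{Lv}$ with $v\to\infty$ and $v=o(L)$, then $R(u,l)=u\{1+Le^{-(1+o(1))v}\}$.*

(C) *Fix $0<\eta<8$. If $\Delta\ge4L+(8+\eta)\sqrt{L\log L}$, then $R(u,l)/u\to1$. If $\Delta\le4L+(8-\eta)\sqrt{L\log L}$, then $R(u,l)/u\to\infty$.*

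According to Theorem 4, separation below $4L$ gives no first-order gain in the worst case. The whole logarithmic factor is then removed within a window of relative width $O(\sqrt{\log L/L})$.

### 4.2 Feature selection

Let $\Delta_\alpha$ be the infimum of those $\Delta$ for which $\mathcal E(u,l)\le\alpha$.

**Theorem 5** (Threshold for selection) *For $p$ larger than an absolute constant, $0<\alpha\le1/4$ and $n\ge u\log^2p$,*

$$\Big|\Delta_\alpha-4\log p-8\sqrt{\log p\,\log(u/\alpha)}\Big|\le C\big\{\log(u/\alpha)+\sqrt{\log p}\big\}.$$

Hence, when $\log u=o(\log p)$, the critical constant for selection consistency over all designs is $d_1=4$.

We do not determine the selection constant when $u=p^\theta$ with fixed $0<\theta<1$. In that case, take $k=\min(u,\lfloor\sqrt p\rfloor)$ and $b=c_M+c_{2k}$ in Theorem 1. This shows that the constant is at least $4+8\sqrt{\theta(1-\theta)}$ for $\theta\le1/2$, and at least 8 for $\theta\ge1/2$. The oracle risk needs only the constant $4(1-\theta)$. As in the orthogonal case (Ndaoud 2018), it can therefore be attained where consistent selection is impossible.

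## 5 Constrained method

Let $\hat\beta^{L_0}$ minimize $\|Y-X\beta\|^2$ subject to $\sum_jI(\beta_j\ne0)\le K$, with the ideal choice $K=p_0$. Let $R^{L_0}(u,l)$ be the supremum of $E\|X(\hat\beta^{L_0}-\beta^0)\|^2$ over all $X$ and all $\beta^0\in B_0(u,l)$.

**Theorem 6** (Threshold of the constrained $L_0$-method) *Assume that $L\to\infty$ and $n\ge uL^2$, and fix $0<\eta<8$.*

(A) *If $\Delta\le(8-\eta)L$, then $R^{L_0}(u,l)=(8+o(1))uL$. Moreover, for some $X$ and $\beta^0\in B_0(u,l)$, with probability tending to one, another subset of size $p_0$ has a smaller residual sum of squares than $A_0$.*

(B) *If $\Delta\ge(8+\eta)L$, then $R^{L_0}(u,l)=(1+o(1))u$. If also $\log u=o(\log p)$, the method is selection consistent uniformly over $X$ and $B_0(u,l)$.*

The selection failure in (A) cannot be repaired by tuning. On the event described there, $A_0$ is not the support of a global minimizer of any $L_0$-constrained or $L_0$-regularized least squares criterion. The same holds for the truncated $L_1$-constraint $\sum_j\min(|\beta_j|/\tau,1)\le K$, for any $\tau>0$ and $K\ge p_0$, because every $p_0$-sparse vector is then feasible.

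## 6 Appendix

We repeatedly use $\sum_{i\le j}\binom Ni\le(eN/j)^j$ for $1\le j\le N$. If $\Pi_1,\dots,\Pi_N$ are fixed orthogonal projections of rank at most $r$ and $\xi$ is standard normal, Gaussian concentration and a union bound give

$$P\Big(\max_i\|\Pi_i\xi\|>\sqrt r+\sqrt{2\log N+2y}\Big)\le e^{-y}.\tag{10}$$

Write $\Pi_{A,B}=P_{A\cup B}-P_{A\cap B}$. This is a projection of rank at most $2d(A,B)$.

**Proof of Theorem 1** There are unit vectors $z_1,\dots,z_{M+1}\in\mathbb R^q$ with pairwise inner products at most $\zeta$. Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the failure probability for each pair by $e^{-q\zeta^2/2}=(M+1)^{-2}$.

Split the features into $k$ blocks of size $M$ or $M+1$, and assign to each block its own $q+1$ observations. For $a\ge2$, let the $j$th column of a block equal $(a,z_j)$ on those observations and zero elsewhere. Let $\beta^0$ have exactly one nonzero coefficient in each block, of value at least $b$.

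Take $|A|\le k$. Suppose that $A$ misses $n_0$ blocks, meets $n_1$ blocks in a single wrong feature, and meets $n_2$ blocks in two or more features. Then $n_2\le n_0$, so

$$|A_0\setminus A|\le n_0+n_1+n_2\le2n_0+n_1.\tag{11}$$

A missed block contributes at least $a^2b^2\ge4b^2$ to $\|Q_A\mu\|^2$. For a block with a single wrong feature, let $c\in[-1,\zeta]$ be the inner product of the two $z$-vectors. That block contributes at least

$$b^2\,\frac{(1-c)(2a^2+1+c)}{a^2+1}\ge2(1-\zeta)b^2\frac{a^2}{a^2+1}.$$

By (11), $nC_{\min}$ is at least the last quantity. Hence $\beta^0\in B_0(u,l)$ for all large $a$.

In each block, independently, draw the informative index $J$ uniformly from $\{1,\dots,M\}$. Suppose that its coefficient $\vartheta$ is known. Then the only relevant observation is distributed as $N(\vartheta z_J,I_q)$. For any rule $\hat J$, let $\rho_j$ be the probability that $\hat J=j$ under $N(0,I_q)$. As in Polyanskiy et al. (2011), the Neyman–Pearson lemma and concavity give

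$$P(\hat J=J)\le\frac1M\sum_{j=1}^M\Phi\{\vartheta+\Phi^{-1}(\rho_j)\}\le\Phi(\vartheta-c_M).\tag{12}$$

The posterior factorizes over blocks, so taking $\vartheta=b$ proves the bound on $\mathcal E$.

For the risk, also draw $\vartheta$ uniformly from $[b,b+a^{-1/2}]$, independently in each block. The block mean is $(a\vartheta,\vartheta z_J)$, and we bound the Bayes risks of its two parts separately.

If $J$ is revealed, estimating $\sqrt{a^2+1}\,\vartheta$ is a normal location problem with unit variance. The prior is uniform on an interval of length at least $\sqrt a$. Hence the Bayes risk for $a\vartheta$ is at least $1-o(1)$ as $a\to\infty$.

If $\vartheta$ is revealed, let $J'$ be an independent draw from the posterior of $J$. By (12), the Bayes risk for $\vartheta z_J$ is at least

$$\tfrac12E\,\vartheta^2\|z_J-z_{J'}\|^2\ge(1-\zeta)b^2\,\Phi(c_M-b-a^{-1/2}).$$

Sum over the blocks and let $a\to\infty$. □

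**Proof of Lemma 1** Let $i=k-|S|$. For $B\in\mathcal M(S,k)$, the projection $\Pi_B=P_B-P_S$ has rank $i$, and $r_B=Q_B\mu$ is orthogonal to its range. Define

$$\Lambda_B(s)=\Big(\frac ts\Big)^{i/2}\exp\Big(\frac{\|\Pi_BW_s\|^2}{2s}-r_B^TW_s-\frac s2\|r_B\|^2\Big),\qquad \Lambda=\sum_B\Lambda_B.$$

The exponent equals $(\|Q_SW_s\|^2-\|Q_BZ_s\|^2)/(2s)$, so $\pi_B=\Lambda_B/\Lambda$. Itô's formula gives $d\Lambda_B=\Lambda_B\,g_B^TdW$, where

$$g_B(s)=\Pi_BW_s/s-r_B=Q_S(P_BZ_s/s-\mu).$$

Therefore $d\Lambda=\Lambda\,g^TdW$ with $g=\sum_B\pi_Bg_B$. Put $T=\int_{\delta t}^t\|g\|^2ds$. By Jensen's inequality,

$$T\ge(1-\delta)\,t\,\|Q_S(\hat\mu_{S,k}-\mu)\|^2.\tag{13}$$

For $0<\gamma\le1/2$, the process

$$\Lambda(s)^\gamma\exp\Big\{\frac{\gamma(1-\gamma)}2\int_{\delta t}^s\|g\|^2\Big\},\qquad \delta t\le s\le t,$$

is $\Lambda(\delta t)^\gamma$ times a stochastic exponential, which has conditional mean at most one. Also $\Lambda(t)\ge\Lambda_A(t)\ge1$, because $r_A=0$. Hence $Ee^{\gamma(1-\gamma)T/2}\le E\Lambda(\delta t)^\gamma$.

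Now $\Pi_BW$ and $r_B^TW$ are independent, and $Ee^{(1-\delta)\chi_i^2/2}=\delta^{-i/2}$. It follows that $E\Lambda_B(\delta t)^{1-\delta}\le\delta^{-i}$. Subadditivity of $z\mapsto z^{1-\delta}$ gives $E\Lambda(\delta t)^{1-\delta}\le e^H$. By Jensen's inequality, $E\Lambda(\delta t)^\gamma\le e^{\gamma H'}$ with $H'=H/(1-\delta)$.

Take $\gamma=\sqrt y/(\sqrt{H'+y}+\sqrt y)\le1/2$. By Markov's inequality, with probability at least $1-e^{-y}$,

$$T<\frac{2(\gamma H'+y)}{\gamma(1-\gamma)}=2\big(\sqrt{H'+y}+\sqrt y\big)^2\le\frac{2(\sqrt{H+y}+\sqrt y)^2}{1-\delta}.$$

Combine this with (13). □

**Proof of Lemma 2** We use induction on $i=k-|S|$. Let $\mathcal H$ be the family to be counted. If $i\le m$, any two members of $\mathcal H$ are within distance $m$, so $|\mathcal H|\le1$ by Step 2.

Let $i>m$ and $\mathcal H\ne\emptyset$. By (8), each $A\in\mathcal H$ has a vector $\beta^A\in\mathcal B_A$ such that $\nu_A=Q_S(X\beta^A-\hat\mu_{S,k})$ satisfies $\|\nu_A\|^2\le(1-\delta)\kappa i/2$. For $A,B\in\mathcal H$, we have $S\subseteq B$ and $|A|=|B|$, so

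$$\|\nu_A-\nu_B\|^2\ge\|Q_BX\beta^A\|^2\ge\kappa|A\setminus B|.$$

For $j\notin S$, let $f_j$ be the proportion of members of $\mathcal H$ that contain $j$. Then $\sum_jf_j=i$. Drawing $A$ and $B$ independently and uniformly from $\mathcal H$ gives

$$\kappa\Big(i-\sum_jf_j^2\Big)=\kappa E|A\setminus B|\le E\|\nu_A-\nu_B\|^2\le2E\|\nu_A\|^2\le(1-\delta)\kappa i.$$

Thus $\sum_jf_j^2\ge\delta\sum_jf_j$, and some $f_j$ is at least $\delta$. The induction hypothesis for $S\cup\{j\}$ yields $\delta|\mathcal H|\le\delta^{-(i-1)}$. □

**Proof of Theorem 2** We first show that the list contains a good model. For a proper subset $S$ of $A_0$, let $j=\max(|A_0\setminus S|,m)$, so that $\bar m\le j\le u$. Lemma 1 applies with $k=p_0$, $H=jh$ and $y=jw$. Since $t=\kappa_1/\kappa$, it gives

$$\|Q_S(\mu-\hat\mu_{S,p_0})\|^2<\tfrac12(1-\delta)\kappa j\tag{14}$$

except with probability $e^{-jw}$. At most $(eu/\bar m)^j$ subsets have a given $j$. Hence (14) holds for all $S$ except with probability $\sum_{j\ge\bar m}e^{-jx}\le2e^{-\bar mx}$.

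Condition on a path $(Z_s)_{s\le t}$ for which this happens. Then $A_0$ is retained in Step 1. We may therefore fix $A_1\in\mathcal G$ with $|A_1|=p_0$ and $d(A_1,A_0)\le m$. If $A_1\ne A_0$, apply (8) to $A_1$ and (14) to $A_0$, both with $S=A_0\cap A_1$. The triangle inequality gives

$$\|Q_{A_1}\mu\|\le\inf_{\beta\in\mathcal B_{A_1}}\|Q_S(\mu-X\beta)\|\le\sqrt{2\kappa m}.\tag{15}$$

The resulting bound on $\|Q_{A_1}\mu\|$ is trivial if $A_1=A_0$.

Next we control the noise in Step 3. Let $\bar m\le j\le u$, and count the sets $B\in\mathcal G$ with $d(A_1,B)\le j$ according to $A_1\cap B$ and $|B|$. By Lemma 2, their number is at most

$$(eu/j)^j\sum_{i\le j}\delta^{-i}\le2\{eu/(\bar m\delta)\}^j.$$

Put $w'=w+\log(2/\delta)\ge3$. By (10) with $y=jx$, except with probability $e^{-jx}$, all these sets satisfy

$$\|\Pi_{A_1,B}(Y'-\mu)\|^2\le\frac\kappa{\kappa_2}\,2j(1+\sqrt{w'})^2\le\frac{5jw'\kappa}{\kappa_2}=\frac{\kappa j}{16}.$$

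Thus, except with conditional probability $2e^{-\bar mx}$,

$$\|\Pi_{A_1,B}(Y'-\mu)\|\le\tfrac14\sqrt{\kappa\, d(A_1,B)}+\tfrac14\sqrt{\kappa m}\quad\text{for all }B\in\mathcal G.\tag{16}$$

By (15) and (16), $A_1$ satisfies (9). So $\hat A$ belongs to $\mathcal G$, satisfies (9), and has size at most $p_0$. Let $d=d(\hat A,A_1)$. Combining (9) for the pair $(\hat A,A_1)$ with (15) and (16),

$$\|Q_{\hat A}\mu\|\le\|(P_{\hat A\cup A_1}-P_{\hat A})\mu\|+\|Q_{A_1}\mu\|\le\tfrac12\sqrt{\kappa d}+4\sqrt{\kappa m}.$$

Since $|\hat A|\le p_0$, (2) gives $\kappa\, d(\hat A,A_0)\le\|Q_{\hat A}\mu\|^2$. Therefore $\sqrt{\kappa d}\le\|Q_{\hat A}\mu\|+\sqrt{\kappa m}$. Substitution yields $\|Q_{\hat A}\mu\|\le9\sqrt{\kappa m}$. □

The proofs of Theorems 3 and 6 use one more lemma. Define

$$G_j=\max\{\|\Pi_{A,A_0}\epsilon\|:|A|\le u,\ d(A,A_0)\le j\},$$

so that $G_0=0$ and $G_j=G_u$ for $j\ge u$.

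**Lemma 3** *For $1\le j\le u$ and $y>0$,*

$$P\Big(G_j>\sqrt{2j}+\sqrt{2j\{L+2\log(eu/j)\}+2y}\Big)\le e^{-y}.\tag{17}$$

*For $|A|\le u$ and $d=d(A,A_0)$,*

$$\|P_AY-\mu\|^2\le\|P_{A_0}\epsilon\|^2+\|Q_A\mu\|^2+G_d^2,\qquad \big|\,\|(P_A-P_{A_0})Y\|-\|Q_A\mu\|\,\big|\le G_d.\tag{18}$$

*If also $\|Q_AY\|\le\|Q_{A_0}Y\|$, then $\|Q_A\mu\|\le2G_d$.*

*Proof* Inequality (17) is (10) with $r=2j$ and $N\le(eu/j)^j(ep/j)^j$. The first part of (18) follows from Pythagoras' theorem and $\|P_A\epsilon\|\le\|P_{A\cup A_0}\epsilon\|$. For the second part, write

$$(P_A-P_{A_0})Y=-Q_A\mu+(P_A-P_{A_0})\Pi_{A,A_0}\epsilon,$$

and note that a difference of orthogonal projections has norm at most one. Finally, $\|Q_AY\|\le\|Q_{A_0}Y\|$ is equivalent to

$$\|Q_A\mu+(P_{A\cup A_0}-P_A)\epsilon\|\le\|(P_{A\cup A_0}-P_{A_0})\epsilon\|,$$

and both noise terms have norm at most $G_d$. □

**Proof of Theorem 3** Set $\delta=1/L$, $m_0=\lfloor ue^{-v}\rfloor$ and $x=1+(v-\log u)_+\le L$. For $m_0\le m\le u$,

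$$\bar m\ge ue^{-v}/2,\qquad w\le v+3,\qquad h\le L+v+2+\log L.$$

By (7), $\kappa\le4L+8\sqrt{Lv}+C(v+\sqrt L)$. Hence $\kappa\le\Delta$ and $\kappa=O(L)$ for each such $m$. Let $\hat A_m$ be the corresponding output of Algorithm 1. For all $m>u$, let $\hat A_m$ be one fixed minimizer of $\|Q_AY\|$ over $|A|\le u$.

For $m\ge m_0$, let $\Omega_m$ be the event that

$$d(\hat A_m,A_0)\le81m,\qquad \|Q_{\hat A_m}\mu\|^2\le4C_1mL,\qquad G_j^2\le C_1jL\ \text{ for all }j\ge m.$$

For large $C_1$, we have $P(\Omega_m^c)\le6e^{-\bar mx}$. To see this, apply (17) at index $\min(j,u)$ with $y=jL$, and sum over $j\ge\bar m$. The third condition then fails with probability at most $2e^{-\bar mL}$. The first two follow from Theorem 2 when $m\le u$. When $m>u$, they follow from the third and the last assertion of Lemma 3.

Consider the observable metric

$$D(A,B)=\|(P_A-P_B)Y\|+\sqrt{L\,d(A,B)}.$$

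By (18), $D(\hat A_m,A_0)\le C_2\sqrt{mL}$ on $\Omega_m$. Let $\hat m$ be the least $m\ge m_0$ such that

$$D(\hat A_m,\hat A_{m'})\le2C_2\sqrt{m'L}\quad\text{for all }m'>m.$$

Then $\hat m\le u+1$. Let $\hat\beta$ be a least squares estimate on $\hat A_{\hat m}$.

Let $m^*$ be the least $m\ge m_0$ such that $\Omega_{m'}$ holds for every $m'\ge m$. It is finite almost surely. The triangle inequality gives $\hat m\le m^*$ and $D(\hat A_{\hat m},A_0)\le3C_2\sqrt{m^*L}$. So $d=d(\hat A_{\hat m},A_0)\le Cm^*$, and $G_d^2\le Cm^*L$ because $\Omega_{m^*}$ holds. The two parts of (18) now yield

$$\|X\hat\beta-\mu\|^2\le\|P_{A_0}\epsilon\|^2+Cm^*L.$$

If $m^*>m_0$, then $\Omega_{m^*-1}$ fails. Therefore

$$Em^*\le m_0+6\sum_{m\ge0}(m+1)e^{-\bar mx}\le m_0+Ce^{-x}\le Cue^{-v}.$$

The result follows because $E\|P_{A_0}\epsilon\|^2=p_0$. □

**Proof of Theorem 4** Note that $R(u,l)$ is nonincreasing in $l$. For the lower bounds, apply Theorem 1 with $k=u$ and $b^2=(\Delta+1)/\{2(1-\zeta)\}$. Here $\zeta=O(L^{-1/2})$ and $c_M=\sqrt{2L}+o(1)$. When $\Delta\sim4L$, we also have $b=\sqrt{\Delta/2}+O(1)$.

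For the lower bound in (A), increase $\Delta$ if necessary so that $\Delta\sim4L$, while still $(4L-\Delta)/\sqrt L\to\infty$. Then $c_M-b\to\infty$ and $b^2\sim2L$, so (5) gives $R\ge(2-o(1))uL$.

For the upper bound, use (6) with $S=\emptyset$, $k=\min(u,\operatorname{rank}X)$, $t=1$ and $\delta=1/L$. This estimator lies in the column space of $X$. Lemma 1 applies with $H=u(L+1+\log L)$. Integrating its tail bound gives risk at most $(2+o(1))H$.

In (B), $b-c_M=(1+o(1))\sqrt{2v}$, so $\Phi(c_M-b)=e^{-(1+o(1))v}$, and (5) gives the lower bound. For fixed $0<\eta<1$, the hypothesis of Theorem 3 eventually holds with $(1-\eta)v$ in place of $v$, because $v+\sqrt L=o(\sqrt{Lv})$. Letting $\eta\downarrow0$ gives the upper bound.

Part (C) follows from (B) with $v=(1\pm\eta/8)^2\log L$, from monotonicity, and from the bound $R\ge u$ in (5). □

**Proof of Theorem 5** Write $y=\log(u/\alpha)$. Take $m=0$, $\delta=1/\log p$ and $x=\log(4/\alpha)$ in Theorem 2. Then $h=\log p+1+\log\log p$ and $w=y+\log(4e)$, so

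$$\Delta_\alpha\le\kappa\le4\log p+8\sqrt{y\log p}+C(y+\sqrt{\log p}).$$

If $y\ge\frac12\log p$, the lower bound is trivial for large $C$. Otherwise, apply Theorem 1 with $k=u$ and $b=c_M+\Phi^{-1}(1-2\alpha/u)$. Since

$$1-(1-2\alpha/u)^u\ge1-e^{-2\alpha}>\alpha,$$

we obtain $\Delta_\alpha\ge2(1-\zeta)b^2$. Uniformly in $z\ge2$, $\Phi^{-1}(1-1/z)=\sqrt{2\log z}+O(1)$. Hence

$$b=\sqrt{2\log p}+\sqrt{2y}+O\big(1+y/\sqrt{\log p}\big).$$

Square this and use $\zeta=O(1/\sqrt{\log p})$. □

**Proof of Theorem 6** Let $\hat A$ be the support of $\hat\beta^{L_0}$, so that $X\hat\beta^{L_0}=P_{\hat A}Y$. Put $d=d(\hat A,A_0)=|A_0\setminus\hat A|$.

We begin with (B). By (2) and Lemma 3,

$$\Delta d\le4G_d^2,\qquad \|P_{\hat A}Y-\mu\|^2\le\|P_{A_0}\epsilon\|^2+5G_d^2.$$

Let $m=\lfloor u/L^2\rfloor$. For $m<j\le u$, we have $\log(eu/j)=o(L)$ uniformly. So (17) with $y=\eta jL/16$ gives $P(4G_j^2\ge\Delta j)\le e^{-\eta jL/16}$ for large $L$. Thus $P(d>m)\le2e^{-\eta L/16}$. Using (17) again,

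$$EG_d^2\le EG_m^2+\{EG_u^4\,P(d>m)\}^{1/2}=O(mL)+O(uLe^{-\eta L/32})=o(u).$$

This proves the upper bound on the risk. The lower bound $u$ follows from the proof of Theorem 1 with $k=u$, in which $p_0=u$ is fixed. If $\log u=o(\log p)$, the same probability bound holds with $m=0$, which gives selection consistency.

For the upper bound in (A), the inequality $\|Y-P_{\hat A}Y\|\le\|\epsilon\|$ implies

$$\|P_{\hat A}Y-\mu\|\le2\max_{|A|\le u}\|P_{A\cup A_0}\epsilon\|.$$

By (10) with $r=2u$ and $N\le(ep/u)^u$, the risk is at most $(8+o(1))uL$.

For the lower bound, take the design in the proof of Theorem 1 with $k=u$ and $a=L$. Replace the first column of each block by $(a,0)$. Give these columns the coefficient $b$, where $b^2=(8-\eta')L$ and $0<\eta'<\eta$, and give all others coefficient zero.

A block met in a single wrong feature now contributes $\Gamma=a^2b^2/(a^2+1)$ to $\|Q_A\mu\|^2$. A missed block contributes at least $2\Gamma$. By (11), for $|A|\le u$,

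$$\|Q_A\mu\|^2\ge\Gamma\cdot\#\{\text{blocks in which }A\text{ differs from }A_0\}.\tag{19}$$

In particular, $\beta^0\in B_0(u,l)$ for large $L$.

Write the observations of one block as $(ab+\xi_0,\xi)$. Suppose that $|\xi_0|\le a$ and that $z_j^T\xi>(b+1)/2$ for some $2\le j\le M$. Since $\sqrt{a^2+1}-a\le1/(2a)$,

$$\frac{a(ab+\xi_0)+z_j^T\xi}{\sqrt{a^2+1}}>ab+\xi_0>0.$$

Column $j$ then fits the block strictly better than the true column. So $\hat A$ differs from $A_0$ in that block, and $A_0$ is not a best subset of its size.

By Slepian's inequality, $\max_{2\le j\le M}z_j^T\xi$ stochastically dominates the maximum of $M-1$ standard normal variables with common correlation $\zeta$. As $\zeta\to0$, that maximum is $(1+o_P(1))\sqrt{2L}$, whereas $b/2=\sqrt{(2-\eta'/4)L}$. The event above therefore has probability tending to one in each block. This proves the selection statement. By (19), the risk is at least $(8-\eta'-o(1))uL$. Finally let $\eta'\downarrow0$. □

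## References

Aishwarya, G., Li, D. (2024). The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664.

Brown, L.D., George, E.I., Xu, X. (2008). Admissible predictive density estimation. *The Annals of Statistics*, 36, 1156–1170.

Butucea, C., Ndaoud, M., Stepanova, N.A., Tsybakov, A.B. (2018). Variable selection with Hamming loss. *The Annals of Statistics*, 46, 1837–1875.

Catoni, O. (2004). *Statistical learning theory and stochastic optimization*. Berlin: Springer.

Donoho, D.L., Johnstone, I.M., Hoch, J.C., Stern, A.S. (1992). Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society, Series B*, 54, 41–81.

Erdős, P., Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 85–90.

Gao, M., Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

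Guo, Y., Zhu, Z., Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Johnson, S.M. (1962). A new upper bound for error-correcting codes. *IRE Transactions on Information Theory*, 8, 203–207.

Lepski, O.V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 454–466.

Leung, G., Barron, A.R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 52, 3396–3410.

Ndaoud, M. (2018). Interplay of minimax estimation and minimax support recovery under sparsity. arXiv:1810.05478.

Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach. arXiv:2008.12236.

Polyanskiy, Y., Poor, H.V., Verdú, S. (2011). Minimum energy to send $k$ bits through the Gaussian channel with and without feedback. *IEEE Transactions on Information Theory*, 57, 4880–4902.

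Raskutti, G., Wainwright, M.J., Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57, 6976–6994.

Reeves, G., Xu, J., Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Roy, S., Tewari, A., Zhu, Z. (2023). Understanding best subset selection: A tale of two c(omplex)ities. arXiv:2301.06259.

Rankin, R.A. (1955). The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2, 139–144.

Shen, X., Pan, W., Zhu, Y., Zhou, H. (2013). On constrained and regularized high-dimensional regression. *Annals of the Institute of Statistical Mathematics*, 65, 807–832.

Yang, Y., Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, 27, 1564–1599.

Zhang, Y., Liu, W., Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.

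**Note on the constant 4** For finitely many known mean vectors with a given minimum distance, the entropic Kneser–Poulsen theorem of Aishwarya and Li (2024) implies that the regular simplex minimizes the mutual information. This suggests the constant 4 in the absence of unknown coefficients. The proofs above do not use that theorem.
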